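# Exact scope of two Lyapunov-like certificates for recurrence of unbounded sets in hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisoffi and Dimarogonas gave two Lyapunov-like sufficient conditions, one additive and one exponential, for recurrence of an open, unbounded set. We determine when each can be met, for hybrid systems that satisfy the hybrid basic conditions and have no finite escape times. An additive certificate exists if and only if the set has a positive occupation rate, that is, a positive worst-case fraction of hybrid time spent in it by long solutions from compact sets. The infimum of the constant in the certificate is the reciprocal of this rate. An exponential certificate exists if and only if the set is uniformly globally recurrent and two intervals of jump frequencies are disjoint. Neither certificate subsumes the other, and a three-dimensional linear plant has a recurrent output region that admits neither.

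## I. Introduction

A Büchi automaton accepts a run that keeps returning to its accepting states. When the automaton is coupled with a plant in the hybrid framework of [10], acceptance becomes recurrence of a set. Bisoffi and Dimarogonas [6] used this link to certify linear temporal logic (LTL) specifications by Lyapunov-like functions. For an open, *bounded* set, nothing is lost in doing so: Subbaraman and Teel [14] proved that global recurrence is equivalent to the existence of such a function.

Regions specified through an output are typically unbounded in the state space. For these, [6] offers two sufficient conditions. In the first [6, Lemma 4], a function decreases at unit rate outside the set and increases at a bounded rate inside it. In the second [6, Prop. 1], presented as a relaxation, the function has exponential rates along flows and jumps, and these rates must balance outside the set. We call the two certificates *additive* and *exponential*. We ask which recurrent sets each of them can certify.

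To our knowledge this question has not been studied. Sufficient conditions for temporal operators in hybrid systems are given in [11]. Complete proof rules for temporal specifications are now known for countable Markov chains [1] and stochastic differential equations [4], but they use other inequalities and do not require smoothness.

Besides [14], two lines of work are closest to ours. First, a drift inequality bounds occupation times from below, as is classical for Markov chains [12]. Converse statements are known on finite graphs, through the link between energy and mean-payoff objectives [7], and for smooth differential equations on compact invariant sets [16]. Second, [9] characterizes multiple Lyapunov functions with exponential rates for switched systems with a common equilibrium, through a bound on solutions that counts the switches. Our setting has set-valued flows and jumps, and there may be neither an equilibrium nor a compact absorbing set.

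Our main contribution is a necessary and sufficient condition for each certificate, valid for every open set under the hybrid basic conditions (Propositions 2 and 3). Both certificates turn out to express more than recurrence, in incomparable ways. The second contribution is the tool behind both results (Proposition 1). In the absence of finite escape times, it converts a lower bound on an accumulated supply into a smooth, radially unbounded storage function, with an arbitrarily small loss. As an application, we obtain eigenvalue tests for single-output linear plants (Proposition 4).

Section II fixes the setting, and Section III constructs storage functions. Section IV contains the two characterizations, and Section V applies them to examples. The proofs are collected in the appendix.

*Notation:* $B_R$ is the open ball of radius $R$ about the origin, and $\overline B_R$ is its closure. The indicator function of a set $U$ is $\mathbb I_U$. The convex hull and closed convex hull are $\operatorname{co}$ and $\overline{\operatorname{co}}$. Smooth means $C^\infty$. We set $\inf\emptyset:=\infty$ and $1/\infty:=0$.

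## II. Preliminaries

We study the hybrid system with state $x\in\mathbb R^n$

$$
\dot x\in F(x),\quad x\in C,\qquad\qquad x^+\in G(x),\quad x\in D, \tag{1}
$$

with solutions defined as in [10], under the hybrid basic conditions.

**Assumption 1.** The sets $C\subset\operatorname{dom}F$ and $D\subset\operatorname{dom}G$ are closed. The maps $F$ and $G$ have closed graphs and are locally bounded, relative to $C$ and $D$ respectively. The set $F(x)$ is convex for each $x\in C$.

A *segment* is a solution $\phi$ with compact domain $\bigcup_{i=0}^{J}[t_i,t_{i+1}]\times\{i\}$. Its flow time, number of jumps and *length* are

$$
t(\phi):=t_{J+1},\qquad j(\phi):=J,\qquad \ell(\phi):=t(\phi)+j(\phi).
$$

Its first and last values are $\phi_{\rm in}$ and $\phi_{\rm end}$, and it is *from* $K$ if $\phi_{\rm in}\in K$. Every point of $\mathbb R^n$ counts as a segment of length zero. Segments can be cut and concatenated. A segment of length at least $L$ has an initial part with length in $[L,L+1]$.

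A *supply* is a pair $s=(s_{\rm c},s_{\rm d})$ of bounded, lower semicontinuous functions on $\mathbb R^n$. The supply accumulated along a segment is

$$
S(\phi):=\sum_{i=0}^{J}\int_{t_i}^{t_{i+1}}s_{\rm c}(\phi(t,i))\,dt+\sum_{i=0}^{J-1}s_{\rm d}(\phi(t_{i+1},i)). \tag{2}
$$

For an open set $U$, the choice $s_{\rm c}=s_{\rm d}=\mathbb I_U$ gives the *occupation time* $N_U(\phi)$. We say that $\phi$ *avoids* $U$ if $N_U(\phi)=0$. The segments avoiding $U$ are those of (1) with $C,D$ replaced by $C\setminus U,D\setminus U$. Before its last hybrid time, such a segment lies in $(C\cup D)\setminus U$.

Throughout, $\mathcal O\subset\mathbb R^n$ is open.

**Definition 1.** The set $\mathcal O$ is *uniformly globally recurrent* (UGR) if the flow in (1) has no finite escape times and, for each compact $K$, the segments from $K$ that avoid $\mathcal O$ have bounded length.

This restates in terms of segments the definition in [14] and [6], where each maximal solution from $K$ must stop or enter $\mathcal O$ within a hybrid time depending only on $K$. The next definition names the two conditions of [6].

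**Definition 2.** Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be smooth and radially unbounded relative to $C\cup D$.

(a) $V$ is an *additive certificate* for $\mathcal O$, with constant $\mu>0$, if

$$
\begin{aligned}
\langle\nabla V(x),f\rangle&\le-1+\mu\mathbb I_{\mathcal O}(x)&&\forall x\in C,\ f\in F(x),\\
V(g)-V(x)&\le-1+\mu\mathbb I_{\mathcal O}(x)&&\forall x\in D,\ g\in G(x).
\end{aligned}\tag{3}
$$

(b) $V$ is an *exponential certificate* for $\mathcal O$, with rates $\lambda_{\rm c},\lambda_{\rm d}\in\mathbb R$, if $V>0$ on $(C\cup D)\setminus\mathcal O$ and there are $\mu,M,\gamma>0$ such that

$$
\begin{aligned}
\langle\nabla V(x),f\rangle&\le\lambda_{\rm c}V(x)+\mu\mathbb I_{\mathcal O}(x)&&\forall x\in C,\ f\in F(x),\\
V(g)&\le e^{\lambda_{\rm d}}V(x)+\mu\mathbb I_{\mathcal O}(x)&&\forall x\in D,\ g\in G(x),
\end{aligned}\tag{4}
$$

and every segment $\phi$ avoiding $\mathcal O$ satisfies

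$$
\lambda_{\rm c}t(\phi)+\lambda_{\rm d}j(\phi)\le M-\gamma\ell(\phi). \tag{5}
$$

## III. Accumulated supply and smooth storage functions

Following the terminology of [17], we call a smooth $V:\mathbb R^n\to\mathbb R$ a *storage function for $s$ on $Q$* if

$$
\begin{aligned}
\langle\nabla V(x),f\rangle&\le s_{\rm c}(x)&&\forall x\in C\cap Q,\ f\in F(x),\\
V(g)-V(x)&\le s_{\rm d}(x)&&\forall x\in D\cap Q,\ g\in G(x).
\end{aligned}\tag{6}
$$

Here $g$ need not lie in $Q$, and no sign is imposed on $V$. We write $s+\varepsilon:=(s_{\rm c}+\varepsilon,s_{\rm d}+\varepsilon)$.

Since (6) also concerns directions that no solution follows, we need approximate solutions. For a compact $Q$, an *approximate segment over $Q$* is a hybrid arc $z$ with compact domain, together with the following reference data:

- on each flow interval, a measurable function $x(\cdot)$ with $x(t)\in C\cap Q$ and $\dot z(t,i)\in F(x(t))$ almost everywhere;
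- for each jump, from $(t,i)$ to $(t,i+1)$, points $x_i\in D\cap Q$ and $g_i\in G(x_i)$.

Its *error* is the largest of the quantities $\operatorname{ess\,sup}_t|z(t,i)-x(t)|$, $|z(t,i)-x_i|$ and $|z(t,i+1)-g_i|$, and is zero for a single point. We define $S(z)$ as in (2), with $s_{\rm c}$ evaluated at $x(t)$ and $s_{\rm d}$ at $x_i$. A segment contained in $Q$ is an approximate segment with error zero.

The next two lemmas are versions of standard compactness properties [10, Ch. 6].

**Lemma 1.** Let Assumption 1 hold and let $s$ be a supply. Let $z_k$ be approximate segments over a fixed compact set, with bounded initial points, bounded lengths and errors tending to zero. Then there is a segment $\phi$ such that, along a subsequence, the initial points, end points and lengths of $z_k$ converge to those of $\phi$, and $S(\phi)\le\liminf_k S(z_k)$.

**Lemma 2.** Let Assumption 1 hold, with no finite escape times. For each compact $K$ and each $L>0$, the segments from $K$ of length at most $L$ lie in a common bounded set.

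On a compact set, a storage function can be fitted between two semicontinuous bounds. The proof perturbs the dynamics and mollifies a value function, as in the converse theorems of [8], [15], [14].

**Lemma 3.** Let Assumption 1 hold and let $s$ be a supply. Let $\Phi,\Psi:\mathbb R^n\to\mathbb R$ be locally bounded, with $\Phi$ upper and $\Psi$ lower semicontinuous. Suppose that

$$
\Phi(\phi_{\rm end})\le\Psi(\phi_{\rm in})+S(\phi)\quad\text{for every segment }\phi. \tag{7}
$$

Then, for each compact $Q$ and each $\varepsilon>0$, there is a storage function $V$ for $s+\varepsilon$ on $Q$ such that $\Phi\le V\le\Psi+\varepsilon$ on $\mathbb R^n$.

A first consequence is a hybrid version of the Angeli–Sontag characterization of forward completeness [2].

**Lemma 4.** Let Assumption 1 hold, with no finite escape times. Then the supply $(1,1)$ has a nonnegative, radially unbounded storage function $h$ on $\mathbb R^n$.

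With $h$, the local functions of Lemma 3 can be joined into a global one.

**Proposition 1.** Let Assumption 1 hold, with no finite escape times. Let $s$ be a supply such that

$$
\inf\{S(\phi):\phi\text{ is a segment from }K\}>-\infty\quad\text{for each compact }K. \tag{8}
$$

Then, for each $\varepsilon>0$, the supply $s+\varepsilon$ has a nonnegative, radially unbounded storage function on $\mathbb R^n$.

Related smoothing results are found in [13] for $H_\infty$ dissipation inequalities and in [5] for closed cone fields. The difficulty here is that the lower bound in (8) may deteriorate arbitrarily fast with $K$, while the loss must stay below one constant $\varepsilon$ everywhere. A direct partition of unity gives no such control. We instead order the local functions, add multiples of functions of $h$, and take a regularized minimum. The losses of the local functions then do not add up.

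## IV. Existence of the two certificates

### A. Additive certificate: occupation rate

Define the *occupation rate* of $\mathcal O$ as

$$
\rho:=\inf_{K\text{ compact}}\ \lim_{L\to\infty}\ \inf\left\{\frac{N_{\mathcal O}(\phi)}{\ell(\phi)}:\ \phi\text{ from }K,\ \ell(\phi)\ge L\right\}. \tag{9}
$$

It belongs to $[0,1]$, unless the segments from each compact set have bounded length, in which case $\rho=\infty$.

**Proposition 2.** Under Assumption 1, an open set $\mathcal O$ has an additive certificate if and only if there are no finite escape times and $\rho>0$. In that case, a certificate exists for every constant $\mu>1/\rho$ and for no constant $\mu<1/\rho$.

Minimizing $\mu$ in (3) therefore computes the occupation rate. The value $1/\rho$ need not be attained. For $\dot x=1$ on $\mathbb R$ and $\mathcal O=(0,\infty)$ we have $\rho=1$, but $\mu=1$ would make $V$ nonincreasing. The same example shows that $\varepsilon=0$ is not possible in Proposition 1.

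*Remark 1:* The gap between recurrence and (3) is caused by $\mu$ being constant. If $\mathcal O$ is UGR, apply Proposition 1 to the system restricted to $\mathbb R^n\setminus\mathcal O$, with $s=(-2,-2)$ and $\varepsilon=1$. The resulting $V$ satisfies (3) outside $\mathcal O$. By local boundedness of $F$ and $G$, it satisfies (3) everywhere with a continuous function in place of $\mu$. △

*Remark 2:* The rate cannot be computed one solution at a time. Let $C=\emptyset$, $D=(\{0\}\cup\{1/k:k\ge1\})\times\{0,1,\dots\}$ and $G(a,m)=(a,m+1)$. Let $\mathcal O$ be the complement of the closed set $\{(1/k,m)\in D:k\le m\le k^2\}$. Then $\mathcal O$ is UGR, and every maximal solution eventually stays in it. Yet the segment of length $k^2$ from $(1/k,0)$ has occupation time $k$, so $\rho=0$. △

### B. Exponential certificate: jump frequencies

The *jump frequency* of a segment of positive length is $\theta(\phi):=j(\phi)/\ell(\phi)\in[0,1]$. For a family $\mathcal F$ of segments, let $\Theta(\mathcal F)$ be the set of limits of $\theta(\phi_k)$ over sequences $\phi_k\in\mathcal F$ with $\ell(\phi_k)\to\infty$. Define

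$$
\begin{aligned}
\mathcal J_{\mathcal O}&:=\operatorname{co}\,\Theta(\{\phi\text{ avoiding }\mathcal O\}),\\
\mathcal J_R&:=\overline{\operatorname{co}}\bigcup_{K\text{ compact}}\Theta(\{\phi\text{ from }K\text{ avoiding }B_R\}),\qquad
\mathcal J_\infty:=\bigcap_{R>0}\mathcal J_R .
\end{aligned}\tag{10}
$$

These are compact, possibly empty, subintervals of $[0,1]$, and $\mathcal J_R$ shrinks as $R$ grows. The interval $\mathcal J_{\mathcal O}$ describes long excursions from $\mathcal O$, with unrestricted initial points. The interval $\mathcal J_\infty$ describes solutions that remain far from the origin, and does not depend on $\mathcal O$.

To a pair of rates we associate the affine function

$$
\lambda(\theta):=(1-\theta)\lambda_{\rm c}+\theta\lambda_{\rm d}.
$$

The left side of (5) equals $\ell(\phi)\lambda(\theta(\phi))$.

**Proposition 3.** Under Assumption 1, an open set $\mathcal O$ has an exponential certificate if and only if it is UGR and

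$$
\mathcal J_{\mathcal O}\cap\mathcal J_\infty=\emptyset .
$$

More precisely:

(i) If there is an exponential certificate with rates $\lambda_{\rm c},\lambda_{\rm d}$, then $\mathcal O$ is UGR, $\lambda<0$ on $\mathcal J_{\mathcal O}$, and $\lambda\ge0$ on $\mathcal J_\infty$.

(ii) If $\mathcal O$ is UGR, $\lambda<0$ on $\mathcal J_{\mathcal O}$, and $\lambda>0$ on $\mathcal J_\infty$, then there is an exponential certificate with rates $\lambda_{\rm c},\lambda_{\rm d}$.

The empty cases have a simple meaning. The interval $\mathcal J_{\mathcal O}$ is empty exactly when the segments avoiding $\mathcal O$ have a common bound on their length. By compactness, $\mathcal J_\infty$ is empty exactly when some $\mathcal J_R$ is. In the absence of finite escape times, this says that some ball is UGR. Without jumps, both intervals are contained in $\{0\}$, which gives the following.

**Corollary 1.** Under Assumption 1 and with $D=\emptyset$, a UGR open set $\mathcal O$ has an exponential certificate if and only if the segments avoiding $\mathcal O$ have bounded length or some ball is UGR.

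*Remark 3:* Suppose that $\mathcal O$ and some ball are both UGR, as happens when $\mathcal O$ is bounded and UGR. Then item (ii) applies with $\lambda_{\rm c}=\lambda_{\rm d}=-1$, and the function $U$ in its proof is an additive certificate. Both certificates thus exist, in agreement with [14]. △

## V. Examples

### A. The closed loop of logic and plant

Consider the closed loop and the set $\mathcal O=\mathcal O_{\rm H}$ of [6, §IV-B], under the assumptions made there. Its state consists of a finite-valued logic variable, which selects an observation $o$, and a plant and observer state $\zeta$. We use three features of that design.

1. Jumps do not change $\zeta$, and flows obey $\dot\zeta=\mathbf F(\zeta-\zeta_o)$ with a fixed Hurwitz matrix $\mathbf F$.
2. Flow is impossible in a neighborhood of the current setpoint $\zeta_o$.
3. Among any $d+1$ consecutive jumps, one starts in $\mathcal O$. Here $d$ is the largest distance to the accepting states in the automaton.

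By the first feature, there is a fixed ball that contains $\zeta$ after a flow time $T_K$, for all solutions from a compact $K$. By the first two, a flow interval starting in this ball lasts at most some $T_0$, independent of $K$. Segments from $K$ therefore satisfy

$$
t(\phi)\le T_K+T_0\,(j(\phi)+1),\qquad N_{\mathcal O}(\phi)\ge\frac{j(\phi)-d}{d+1}.
$$

Hence $\rho\ge1/((d+1)(T_0+1))$. By Proposition 2 this closed loop has an additive certificate, although [6] treats it with an exponential one.

Segments avoiding $\mathcal O$ have at most $d$ jumps, so $\mathcal J_{\mathcal O}\subset\{0\}$. Segments from $K$ avoiding a large enough ball flow for at most $T_K$, so $\mathcal J_\infty\subset\{1\}$. By Proposition 3, an exponential certificate exists for every pair of rates with $\lambda_{\rm c}<0<\lambda_{\rm d}$.

### B. Linear plants with an output region

Consider a plant with scalar output, flow set $\mathbb R^n$ and no jumps:

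$$
\dot x=\mathbf Ax,\qquad y=\mathbf cx,\quad \mathbf c\ne0,\qquad \mathcal O=\{x:|\mathbf cx|<1\}. \tag{11}
$$

Let $\Lambda$ be the set of eigenvalues of the observable part of $(\mathbf A,\mathbf c)$.

**Proposition 4.** For (11), the set $\mathcal O$:

(i) is UGR if and only if $\Lambda\cap[0,\infty)=\emptyset$;

(ii) has an additive certificate if and only if every element of $\Lambda$ has negative real part;

(iii) has an exponential certificate if and only if $\mathbf A$ is Hurwitz or $\Lambda\cap\mathbb R=\emptyset$.

Item (i) rests on a classical oscillation argument and is included for comparison. With $\Omega:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, the set $\mathcal O$ is unbounded and UGR in each row of the table.

| $\mathbf A$ | $\mathbf c$ | $\Lambda$ | Additive | Exponential |
|---|---|---|---|---|
| $\operatorname{diag}(-1,-2)$ | $[1\ \ 1]$ | $\{-1,-2\}$ | yes | yes |
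| $\operatorname{diag}(-1,0)$ | $[1\ \ 0]$ | $\{-1\}$ | yes | no |
| $\Omega$ | $[1\ \ 0]$ | $\{\pm i\}$ | no | yes |
| $\operatorname{diag}(-1,\Omega)$ | $[1\ \ 1\ \ 0]$ | $\{-1,\pm i\}$ | no | no |

The last plant is observable and Lyapunov stable, and still admits neither certificate.

### C. A dwell-time threshold

Both intervals in (10) can be nondegenerate. Fix $T>0$ and take the state $(y,z,\tau)\in C:=\mathbb R^2\times[0,T]$, with

$$
\dot y=-y,\quad\dot z=-z,\quad\dot\tau\in[0,1],\qquad (y,z,\tau)^+=(y,2z,0).
$$

Let $D$ consist of the points of $C$ with $\tau=T$ or $|y|\le1/2$, and let $\mathcal O=\{|y|<1\}$. Outside $\mathcal O$, jumps are at least $T$ apart and $y$ decays. Thus $\mathcal O$ is UGR and $\rho=1$ for every $T$. Large values of $y_{\rm in}$ allow arbitrarily long excursions, either without jumps or with jumps of period $T$. Hence

$$
\mathcal J_{\mathcal O}=\left[0,\tfrac1{1+T}\right].
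$$

Now let $R>T+2$, and consider segments from a compact set that avoid $B_R$ and have diverging lengths. If their flow times are bounded, their jump frequencies tend to $1$. If their flow times diverge, then $y_{\rm end}\to0$, so eventually $|z_{\rm end}|=|z_{\rm in}|\,2^{j}e^{-t}\ge1$. Each limit frequency therefore satisfies $\theta\log2\ge1-\theta$. Both extreme values occur from $(0,2R,0)$, by jumping with period $\log 2$ or by only jumping. Hence

$$
\mathcal J_\infty=\left[\tfrac1{1+\log2},1\right].
$$

An additive certificate exists for every $T>0$. An exponential certificate exists exactly when $T>\log2$.

## VI. Conclusions

Under the hybrid basic conditions, we have characterized the open sets that admit each of the two certificates of [6]. Beyond recurrence, the additive certificate expresses a positive occupation rate, and the exponential one expresses a separation of jump frequencies. The admissible parameters are also determined, except on the boundary where $\mu=1/\rho$ or $\min_{\mathcal J_\infty}\lambda=0$. These results concern smooth functions in general, and do not say when a quadratic or polynomial certificate exists.

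## Appendix

**Proof of Lemma 1.** Let $Q$ be the compact set. Along a subsequence, the number $J$ of jumps is constant and the duration of the $i$-th flow interval converges to some $\tau_i$, for $i=0,\dots,J$. Shift each flow piece to start at time zero, and extend it as a constant after its end. Since $F(C\cap Q)$ and $G(D\cap Q)$ are bounded, these pieces are uniformly bounded and uniformly Lipschitz. Along a further subsequence, the $i$-th piece converges uniformly to some $y_i$, and its derivatives converge weakly in $L^1$ to $\dot y_i$.

Suppose $\tau_i>0$. The reference functions converge to $y_i$ almost everywhere on $[0,\tau_i)$, so $y_i(t)\in C$ on $[0,\tau_i]$. On $C\cap Q$, the map $F$ is upper semicontinuous with compact convex values. For such maps, the inclusion $v_k(t)\in F(x_k(t))$ passes to the limit when $x_k$ converges almost everywhere and $v_k$ converges weakly in $L^1$ [3, §1.4, Thm. 1]. Thus $\dot y_i\in F(y_i)$ almost everywhere on $[0,\tau_i]$.

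For $i<J$, closedness of $D$ and of the graph of $G$ gives $y_i(\tau_i)\in D$ and $y_{i+1}(0)\in G(y_i(\tau_i))$. The pieces $y_i$ therefore form a segment $\phi$ with the stated limits. The inequality for $S$ follows from lower semicontinuity, boundedness of $s$ and Fatou's lemma. □

**Proof of Lemma 2.** There are at most $L$ jumps, and $G$ maps bounded subsets of $D$ to bounded sets. By induction on the jumps, it suffices to treat segments that only flow.

Suppose such segments $y_k$, from $K$ and of length at most $L$, reach norms tending to infinity. For each integer $R>\max_{x\in K}|x|$, stop $y_k$ when its norm first equals $R$. By the previous proof and a diagonal argument, there is a subsequence along which, for every $R$, the stopping times converge to some $\tau^R$ and the stopped arcs converge uniformly. The limits extend one another. They define a flow solution $y$ on $[0,\tau^*)$, where $\tau^*:=\sup_R\tau^R\le L$, with $|y(\tau^R)|=R$.

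For each $r$, the time needed to pass from norm $r$ to norm $r+1$ has a positive lower bound, since $F$ is locally bounded. Hence $|y(t)|>r$ for all $t$ close to $\tau^*$. So $\tau^*$ is a finite escape time, a contradiction. □

**Proof of Lemma 3.** Let $B$ be a closed ball whose interior contains the compact set $Q\cup G(D\cap Q)$. Let $c$ bound $|\Phi|$ and $|\Psi|$ within distance $2$ of $B$. For $\delta\in(0,1]$ define

$$
w_\delta(y):=\sup\{\Phi(q)-S(z)-\varepsilon\ell(z)\}.
$$

The supremum is over approximate segments $z$ over $Q$ that start at $y$ and have error less than $\delta$, and over points $q$ with $|q-z_{\rm end}|<\delta$. A small translation of $z$, with $q$ and the reference data unchanged, preserves these strict inequalities and the value in braces. Hence $w_\delta$ is lower semicontinuous. If $z$ starts within distance $1$ of $B$, it stays within distance $1$ of $B$. The next two steps concern only such $z$.

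*Long approximate segments.* By (7), a segment with both ends within distance $1$ of $B$ has $S\ge-2c$. Fix $L$ with $\varepsilon L\ge2c+2$. There is $\delta_0\in(0,1]$ such that every $z$ with error below $\delta_0$ and length in $[L,L+1]$ satisfies $S(z)+\varepsilon\ell(z)\ge1$. Otherwise Lemma 1 would give such a segment with $\ell\ge L$ and $S+\varepsilon\ell\le1$, whereas $S+\varepsilon\ell\ge2$.

Cut an arbitrary $z$ with error below $\delta_0$ into pieces with lengths in $[L,L+1]$ and a remainder shorter than $L$. With $\bar s$ a bound on $|s_{\rm c}|$ and $|s_{\rm d}|$, we obtain

$$
S(z)+\varepsilon\ell(z)\ge\frac{\ell(z)-L}{L+1}-\bar sL. \tag{12}
$$

*Upper bound.* We claim that, for some $\delta\in(0,\delta_0]$,

$$
w_\delta(x+v)\le\Psi(x)+\varepsilon\qquad\forall x\in B,\ |v|\le\delta. \tag{13}
$$

If not, there are $\delta_k\to0$, points $x_k\in B$, and pairs $(z_k,q_k)$ admissible for $\delta_k$, with $z_k$ starting within $\delta_k$ of $x_k$, such that

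$$
\Phi(q_k)-S(z_k)-\varepsilon\ell(z_k)>\Psi(x_k)+\varepsilon.
$$

By (12) the lengths are bounded. Lemma 1 gives a segment $\phi$ with $x_k\to\phi_{\rm in}$ and $q_k\to\phi_{\rm end}$ along a subsequence. Semicontinuity yields $\Phi(\phi_{\rm end})-S(\phi)\ge\Psi(\phi_{\rm in})+\varepsilon$, contrary to (7).

*Mollification.* Fix this $\delta$ and a smooth probability density $\kappa$ supported in $\overline B_{\delta/2}$. On the interior of $B$ set

$$
V_1(x):=\int w_\delta(x+v)\,\kappa(v)\,dv .
$$

Approximate segments of length zero give $w_\delta(x+v)\ge\Phi(x)$ for $|v|\le\delta/2$. With (13), this shows that $V_1$ is well defined and smooth, and that $\Phi\le V_1\le\Psi+\varepsilon$.

Let $|v|\le\delta/2$, $x\in C\cap Q$ and $f\in F(x)$, and let $\tau>0$ satisfy $\tau|f|<\delta/2$. The arc $t\mapsto x+v+tf$ on $[0,\tau]$, with constant reference $x$, has error less than $\delta$. Placing it before any admissible approximate segment from its end point gives

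$$
w_\delta(x+\tau f+v)\le w_\delta(x+v)+\tau(s_{\rm c}(x)+\varepsilon).
$$

For $x\in D\cap Q$ and $g\in G(x)$, the jump from $x+v$ to $g+v$ gives in the same way

$$
w_\delta(g+v)\le w_\delta(x+v)+s_{\rm d}(x)+\varepsilon.
$$

Integrate both inequalities against $\kappa$. Dividing the first by $\tau$ and letting $\tau\to0$, we find that $V_1$ satisfies (6) for $s+\varepsilon$ on $Q$.

*Extension.* Segments of length zero in (7) give $\Phi\le\Psi$. Near each point $x$, the constant $\Phi(x)+\varepsilon/2$ then lies between $\Phi$ and $\Psi+\varepsilon$. A partition of unity produces a smooth $V_2$ between these bounds on $\mathbb R^n$. Take a smooth $\alpha:\mathbb R^n\to[0,1]$, supported in the interior of $B$ and equal to one near $Q\cup G(D\cap Q)$. Then $V:=\alpha V_1+(1-\alpha)V_2$ is as required. □

**Proof of Lemma 4.** By Lemma 2, choose $R_0:=1$ and $R_{k+1}\ge R_k+1$ so that the segments from $\overline B_{R_k}$ of length at most one end in $B_{R_{k+1}}$. Then (7) holds for

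$$
s=(1,1),\qquad\Phi=\mathbb I_{\{|x|\ge R_{k+1}\}},\qquad\Psi=\mathbb I_{\{|x|>R_k\}}.
$$

Lemma 3 gives a storage function $v_k$ for $(5/4,5/4)$ on $\overline B_{R_{k+1}}$, with $v_k\le1/4$ for $|x|\le R_k$ and $v_k\ge1$ for $|x|\ge R_{k+1}$.

Take a smooth $\beta$ with $0\le\beta'\le2$, equal to zero on $(-\infty,1/4]$ and to one on $[1,\infty)$. The sum $h_0:=\sum_{k\ge0}\beta(v_k)$ is locally finite, nonnegative and radially unbounded. We have $\beta'(v_k(x))\neq0$ only if $R_k<|x|<R_{k+1}$, which holds for at most one $k$. Hence $\langle\nabla h_0(x),f\rangle\le5/2$ for $x\in C$ and $f\in F(x)$.

For $x\in D$, let $k$ be the least index with $|x|\le R_k$. Then $h_0(x)\ge k-1$. Each $g\in G(x)$ lies in $B_{R_{k+1}}$, so $h_0(g)\le k+1$. Thus $h:=h_0/3$ is as required. □

**Proof of Proposition 1.** Put $\eta:=\varepsilon/5$.

*Available storage.* As in [17], define

$$
W(x):=\sup\{-S(\phi)-\eta\ell(\phi):\phi_{\rm in}=x\}.
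$$

This function is nonnegative, and it is locally bounded by (8). Concatenation gives, for every segment,

$$
W(\phi_{\rm end})\le W(\phi_{\rm in})+S(\phi)+\eta\ell(\phi). \tag{14}
$$

It is also upper semicontinuous. Indeed, let $x_k\to x$ with $W(x_k)$ convergent, and choose $\phi_k$ from $x_k$ with $-S(\phi_k)-\eta\ell(\phi_k)\ge W(x_k)-1/k$. By (8) and $\eta>0$, their lengths are bounded. By Lemma 2 they lie in a compact set. Lemma 1 gives a segment from $x$ which shows that $W(x)\ge\lim_kW(x_k)$.

*Ordered local functions.* With $h$ from Lemma 4, consider the compact sets $Q_k:=\{x:\eta h(x)\le k+2\}$ for $k\ge0$. Choose a continuous $V_{-1}\ge W$. By (14), we can apply Lemma 3 recursively with supply $s+\eta$, bounds $\Phi=W$ and $\Psi=V_{k-1}$, and tolerance $\min\{\eta,1\}$. This gives storage functions $V_k$ for $s+2\eta$ on $Q_k$ with

$$
W\le V_k\le V_{k-1}+1\quad\text{on }\mathbb R^n .
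$$

Take a smooth $p$ with $p=0$ on $(-\infty,0]$, $0\le p'\le1$, and $p'=1$ on $[1,\infty)$. Set

$$
U_k:=V_k+k+3\,p(\eta h-k).
$$

Then $U_k\ge k$. The last term increases at rate at most $3\eta$ along flows and by at most $3\eta$ at jumps. So $U_k$ is a storage function for $s+\varepsilon$ on $Q_k$. Outside $Q_k$ we have $p(\eta h-k-1)=p(\eta h-k)-1$, and therefore

$$
U_{k+1}(x)\le U_k(x)-1\qquad\forall x\notin Q_k. \tag{15}
$$

*Regularized minimum.* Let $\psi(r):=e^{1-1/r}$ for $r>0$ and $\psi(r):=0$ otherwise. Define $V(x)$ as the solution $v$ of

$$
\sum_{k\ge0}\psi\big(v-U_k(x)\big)=1. \tag{16}
$$

The sum is locally finite because $U_k\ge k$. Let $m(x):=\min_kU_k(x)$. The sum vanishes for $v\le m(x)$, has a positive derivative in $v$ for $v>m(x)$, and is at least one at $v=m(x)+1$. Hence the solution is unique and lies in $(m(x),m(x)+1]$. It is smooth in $x$ by the implicit function theorem.

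Call $k$ *active* at $x$ if $U_k(x)<V(x)$. Some index is active at every point. If $x\notin Q_k$, then (15) gives $U_k(x)\ge m(x)+1\ge V(x)$. So every active index satisfies $x\in Q_k$. For such an index,

$$
V(x)>k\ge\max\{0,\ \eta h(x)-2\},
$$

so $V$ is nonnegative and radially unbounded.

Differentiating (16) shows that $\nabla V(x)$ is a convex combination of the gradients $\nabla U_k(x)$ with active $k$. This proves the flow inequality.

For $x\in D$ and $g\in G(x)$, put $a:=s_{\rm d}(x)+\varepsilon$. Each $k$ active at $x$ satisfies $U_k(g)\le U_k(x)+a$. Thus

$$
\sum_{k\ge0}\psi\big(V(x)+a-U_k(g)\big)\ \ge\sum_{k\text{ active at }x}\psi\big(V(x)-U_k(x)\big)=1.
$$

By (16) at $g$, this means $V(g)\le V(x)+a$. □

**Proof of Proposition 2.**

*Necessity.* Let $V$ be an additive certificate with constant $\mu$. It grows at most linearly along flows, so radial unboundedness excludes finite escape times. Along a segment from a compact $K$, (3) gives

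$$
0\le V(\phi_{\rm end})\le\max_KV-\ell(\phi)+\mu N_{\mathcal O}(\phi).
$$

Dividing by $\ell(\phi)$ and using (9), we get $\rho\ge1/\mu$.

*Sufficiency.* Let $1/\rho<\mu'<\mu$ and $s_{\rm c}=s_{\rm d}:=-1+\mu'\mathbb I_{\mathcal O}$. This is a supply because $\mathcal O$ is open. For each compact $K$, (9) provides an $L$ such that the segments from $K$ of length at least $L$ have $S\ge0$. Shorter ones have $S\ge-L$, so (8) holds. Apply Proposition 1 with $\varepsilon:=1-\mu'/\mu\in(0,1)$, and divide the resulting function by $1-\varepsilon$. Since $\mu'/(1-\varepsilon)=\mu$, this gives (3). □

**Proof of Proposition 3.** If two compact, possibly empty, intervals are disjoint, some affine function is negative on the first and positive on the second. The equivalence therefore follows from (i) and (ii).

*Item (i): recurrence.* Along flows, (4) gives $\dot V\le|\lambda_{\rm c}|V+\mu$, which excludes finite escape times. For a segment $\phi$ of length greater than one, let $\phi'$ be a proper initial part with $\ell(\phi')\ge\ell(\phi)-1$. If $\phi$ is from a compact $K$ and avoids $\mathcal O$, then $\phi'$ ends in $(C\cup D)\setminus\mathcal O$. On this closed set $V$ has a minimum $v_0>0$. By (4) and (5),

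$$
v_0\le V(\phi'_{\rm end})\le e^{M-\gamma(\ell(\phi)-1)}\max_KV .
$$

This bounds $\ell(\phi)$, so $\mathcal O$ is UGR. This step is the argument of [6].

*Item (i): signs.* Dividing (5) by $\ell(\phi)$ gives $\lambda\le-\gamma$ on $\mathcal J_{\mathcal O}$.

Given $\varepsilon>0$, choose $R$ so large that on $(C\cup D)\setminus B_R$

$$
V\ge1,\qquad\mu\le\varepsilon V,\qquad\mu\le(e^{\lambda_{\rm d}+\varepsilon}-e^{\lambda_{\rm d}})V .
$$

For $\phi$ from a compact $K$ avoiding $B_R$, and $\phi'$ as above, (4) yields

$$
1\le V(\phi'_{\rm end})\le\exp\!\big(\ell(\phi')\,[\lambda(\theta(\phi'))+\varepsilon]\big)\max_KV .
$$

As $\ell(\phi)\to\infty$ we have $\theta(\phi')-\theta(\phi)\to0$. Each limit frequency thus satisfies $\lambda\ge-\varepsilon$. Since $\lambda$ is affine, the same holds on $\mathcal J_R\supset\mathcal J_\infty$. Letting $\varepsilon\to0$ gives $\lambda\ge0$ on $\mathcal J_\infty$.

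*Item (ii): condition (5).* Choose $\gamma>0$ with $\lambda<-\gamma$ on $\mathcal J_{\mathcal O}$. All sufficiently long segments avoiding $\mathcal O$ have $\lambda(\theta(\phi))\le-\gamma$, since otherwise a limit frequency would contradict this choice. A large enough $M$ covers the shorter ones.

*Item (ii): segments far from the origin.* Choose $\varepsilon>0$ with $\lambda>\varepsilon$ on $\mathcal J_\infty$. The nested compact sets $\mathcal J_R\cap\{\lambda\le\varepsilon\}$ have empty intersection, so $\lambda>\varepsilon$ on $\mathcal J_R$ for some $R$. Put

$$
A(\phi):=(\lambda_{\rm c}-\varepsilon)t(\phi)+(\lambda_{\rm d}-\varepsilon)j(\phi),\qquad a:=\max\{|\lambda_{\rm c}-\varepsilon|,|\lambda_{\rm d}-\varepsilon|\}.
$$

Every segment has $A\ge-a\ell$. For each compact $K$, all sufficiently long segments from $K$ avoiding $B_R$ have $A\ge0$. Hence there is $b(K)>0$ such that

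$$
A(\phi)\ge-b(K)\quad\text{for all }\phi\text{ from }K\text{ avoiding }B_R. \tag{17}
$$

*Item (ii): segments starting near the origin.* Since $\mathcal O$ is UGR, there is $L\ge1$ exceeding the length of every segment from $\overline B_R$ that avoids $\mathcal O$. Call a segment from $\overline B_R$ with length in $[L,L+1]$ a *block*. By Lemma 2, all blocks lie in some $B_{R'}$.

There is $\nu>0$ such that every block has $N_{\mathcal O}\ge\nu$. Otherwise Lemma 1 would produce a block avoiding $\mathcal O$. Define

$$
\mathcal O':=\mathcal O\cap B_{R'},\qquad m:=\frac{a(L+1)+b(\overline B_{R'})}{\nu},
$$

and the supply

$$
s:=(\lambda_{\rm c}-\varepsilon+m\mathbb I_{\mathcal O'},\ \lambda_{\rm d}-\varepsilon+m\mathbb I_{\mathcal O'}).
$$

Then $S=A+mN_{\mathcal O'}$, and every block has $S\ge b(\overline B_{R'})$.

*Item (ii): condition (8).* Let $\phi$ be any segment from a compact $K$. Cut it at its first point in $\overline B_R$, or at its end if there is none. This first part avoids $B_R$ and contributes at least $-b(K)$ to $S$.

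While the remaining length is at least $L$, remove a block. Then remove the part, possibly of length zero, that extends to the next point in $\overline B_R$ or to the end. That part starts in $B_{R'}$ and avoids $B_R$. By (17), the two pieces together contribute a nonnegative amount.

The procedure stops after finitely many steps, with a remainder shorter than $L$. Hence $S(\phi)\ge-b(K)-aL$, which is (8).

*Item (ii): the certificate.* Proposition 1 gives a nonnegative, radially unbounded storage function $U$ on $\mathbb R^n$ for $(\lambda_{\rm c}+m\mathbb I_{\mathcal O'},\lambda_{\rm d}+m\mathbb I_{\mathcal O'})$. The function $V:=e^U\ge1$ satisfies, on $C$ and on $D$ respectively,

$$
\begin{aligned}
\langle\nabla V(x),f\rangle&\le\lambda_{\rm c}V(x)+mV(x)\mathbb I_{\mathcal O'}(x),\\
V(g)&\le e^{\lambda_{\rm d}}V(x)+e^{\lambda_{\rm d}}(e^m-1)V(x)\mathbb I_{\mathcal O'}(x).
\end{aligned}
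$$

Since $\mathcal O'$ is a bounded subset of $\mathcal O$, $V$ is bounded on it, and (4) holds for a large enough $\mu$. □

**Proof of Proposition 4.** The outputs of (11) are exactly the real solutions of $P(d/dt)y=0$, where $P$ is the characteristic polynomial of the observable part.

*Item (i).* If $\Lambda$ contains a real $\sigma\ge0$, the solution with output $e^{\sigma t}$ avoids $\mathcal O$ forever.

For the converse, associate with each pair of roots $\sigma\pm i\omega$, $\omega>0$, the operator

$$
y(\cdot)\mapsto y(\cdot+\pi/\omega)+e^{\sigma\pi/\omega}y(\cdot).
$$

It lowers the degree of the polynomial coefficients of $e^{(\sigma\pm i\omega)t}$, annihilating constant ones, and does not raise the degree for other modes. Compose these operators according to multiplicity and normalize. The result is a convex combination

$$
\bar y(t)=\sum_k a_k\,y(t+\tau_k),\qquad\tau_k\in[0,\bar\tau],
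$$

that contains only real modes, with $a_k$ and $\tau_k$ independent of $y$. If $|y|\ge1$ on $[t,t+\bar\tau]$, then $y$ has constant sign there, so $|\bar y(t)|\ge1$. If all real roots are negative, then $\bar y(t)\to0$ uniformly over compact sets of initial states. Hence $\mathcal O$ is UGR.

*Item (ii).* If all roots have negative real part, then $y\to0$ uniformly over compact sets of initial states, and $\rho=1$. If there is a real root $\sigma\ge0$, then $\rho=0$ by the above. In the remaining case, $re^{\sigma t}\cos\omega t$ is an output for some $\sigma\ge0$, $\omega>0$ and every $r>1$. It gives $\rho\le(2/\pi)\arcsin(1/r)$, so again $\rho=0$. Proposition 2 concludes.

*Item (iii).* If there are no real roots, then $\bar y\equiv0$, and segments avoiding $\mathcal O$ are shorter than $\bar\tau$. If there is a real root $\sigma$, the outputs $re^{\sigma t}$ with large $r$ give arbitrarily long segments avoiding $\mathcal O$.

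If $\mathbf A$ is Hurwitz, every $B_R$ is UGR. Otherwise some solution is bounded away from the origin, and a suitable multiple of it avoids any given ball.

Each of the two conditions in (iii) implies by (i) that $\mathcal O$ is UGR. The claim now follows from Proposition 3 and Corollary 1. □

## References

[1] A. Abate, M. Giacobbe, S. Ichtchenko, and D. Roy, "Complete ω-regular supermartingale certificates," arXiv:2605.21134, 2026.

[2] D. Angeli and E. D. Sontag, "Forward completeness, unboundedness observability, and their Lyapunov characterizations," *Systems & Control Letters*, vol. 38, 1999.

[3] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[4] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, "Complete certificates for temporal specifications on stochastic differential equations," arXiv:2611.41713, 2026.

[5] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: from Conley theory to time functions," *Communications in Mathematical Physics*, vol. 359, 2018.

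[6] A. Bisoffi and D. V. Dimarogonas, "Satisfaction of linear temporal logic specifications through recurrence tools for hybrid systems," arXiv:2011.07149, 2020.

[7] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, and J. Srba, "Infinite runs in weighted timed automata with energy constraints," in *Proc. FORMATS*, 2008.

[8] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *Journal of Differential Equations*, vol. 149, 1998.

[9] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560, 2024.

[10] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[11] H. Han and R. G. Sanfelice, "Linear temporal logic for hybrid dynamical systems: characterizations and sufficient conditions," arXiv:1807.02574, 2018.

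[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[13] L. Rosier and E. D. Sontag, "Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control," *Systems & Control Letters*, vol. 41, 2000.

[14] A. Subbaraman and A. R. Teel, "On the equivalence between global recurrence and the existence of a smooth Lyapunov function for hybrid systems," *Systems & Control Letters*, vol. 88, pp. 54–61, 2016.

[15] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 5, 2000.

[16] I. Tobasco, D. Goluskin, and C. R. Doering, "Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems," arXiv:1705.07096, 2017.

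[17] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, 1972.
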